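# A SHORT PROOF OF THE MINIMAXITY OF THE METHOD OF REGULARIZATION

Claude

*Autonomous unpublished manuscript*

*Short title:* MINIMAXITY OF REGULARIZATION

## SUMMARY

Li (1982) found the minimax linear estimator of a bounded linear functional of $f$, under squared loss, when a process with mean $Af$ is observed and $\|Tf\|\le\delta$. Here $A$ and $T$ are bounded operators between Hilbert spaces, and $T$ is onto, with a finite dimensional null space on which $A$ is one-to-one. We prove this theorem in its original generality by a change of variable that reduces it to estimating the zero functional. The proof also gives the exact excess maximum risk of every linear estimator.

KEY WORDS AND PHRASES: Linear estimation, method of regularization, minimaxity, reproducing kernel Hilbert space, smoothing splines, stochastic processes.

AMS Subject Classification: Primary 60G35, 62M10; Secondary 62C20, 62J05.

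## 1 Introduction

Consider estimating $f(t)$ from a record $Y(s)=f(s)+\varepsilon_s$, $0\le s\le1$, when $f$ is known only to satisfy $\int_0^1 f''(s)^2ds\le\delta^2$. Let $(\cdot,\cdot)_K$ be the inner product of the reproducing kernel Hilbert space (RKHS) of the errors. For first order autoregressive Gaussian errors, Li (1982) showed that the minimax linear estimate is $\hat f(t)$, where $\hat f$ solves

$$\min_f\ \Big\{\delta^{-2}\int_0^1 f''(s)^2\,ds+(f,f)_K-2(f,Y)_K\Big\}.\tag{1.1}$$

This recipe is the *method of regularization* (MOR). The example is a case of Li's main theorem, in which $f''$ is replaced by $Tf$, the mean by $Af$, and $f(t)$ by a bounded linear functional $\langle\ell,f\rangle$. The operator $T$ is assumed to be onto, with a finite dimensional null space on which $A$ is one-to-one. For the central step Li refers to a computation in an unpublished manuscript of Speckman (1979), who treated finitely many observations. We know that manuscript only through Li's account.

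When $T$ is the identity, the maximum risk is an explicit quadratic function of the weights and the result is elementary. This case goes back to Kuks and Olman (1972); for an RKHS version see Hirshberg, Maleki and Zubizarreta (2019, Lemma 1). When $T$ has a null space, the constraint set is unbounded, the maximum risk can be infinite, and a saddle point need not exist. Donoho (1994) treats general convex constraints through the modulus of continuity and hardest one-dimensional subfamilies. Armstrong, Kolesár and Kwon (2020) use that theory to recover Li's ridge estimator in finite dimensions. The work closest to ours is Hirshberg and Wager (2021, Lemma 5). For finitely many observations and absolutely convex classes, they identify the minimax weights with the solution of a penalized least squares problem. The proof in their arXiv version uses a Lagrange multiplier and a minimax theorem.

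In this note the same penalized criterion is used, but no minimum is exchanged with a maximum. Write $R_\ell(e)$ for the maximum risk of $(e,Y)_K$ as an estimator of $\langle\ell,f\rangle$, and $e_0$ for Li's weights. Under Li's assumptions, a translation of the variable in the MOR criterion gives

$$R_\ell(e)=R_\ell(e_0)+R_0(e-e_0).\tag{1.2}$$

The best estimator of zero is zero, so minimaxity and uniqueness can be read off. *The argument needs no minimax theorem, multiplier, least favorable function or operator square root, and it makes no distinction between cases.* The only results of functional analysis that it uses are the bounded inverse theorem and the Riesz representation theorem.

The ingredients are familiar. The passage from a constraint to a penalty is the standard formula for the conjugate of a squared gauge (Rockafellar (1970), Section 15). The invertibility in Lemma 2.1 is classical in abstract spline theory (see Anselone and Laurent (1968)). Both are proved below. Our contribution is their combination into (1.2), which is a worst-case analogue of the Pythagorean identity of Gauss–Markov theory.

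Section 2 contains the proof. It ends with a short proof of Li's criterion, for a separable parameter space, for the MOR to be applicable with probability one.

## 2 Main Result

The conditions (2.1)–(2.6) and the theorems are numbered as in Li's technical report. Let $H_1$ and $H_2$ be real Hilbert spaces, with inner products $\langle\cdot,\cdot\rangle_1$ and $\langle\cdot,\cdot\rangle_2$. Let $\varepsilon$ be a mean zero process on an arbitrary index set, with covariance kernel $K$ and RKHS $H_3$. We require that

(2.1) $\quad T:H_1\to H_2$ is bounded, linear and onto, and its null space $N$ is finite dimensional.

The observation is

$$Y=Af+\sigma\varepsilon,\tag{2.2}$$

where $A:H_1\to H_3$ is bounded and linear. The unknown $f\in H_1$ satisfies

$$\|Tf\|_2\le\delta.\tag{2.3}$$

The constants $\sigma$ and $\delta$ are known, positive and finite. We also require that

(2.4) $\quad A$ is one-to-one on $N$.

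Following Parzen (1961), $e\mapsto(e,\varepsilon)_K$ denotes the linear isometry from $H_3$ into the square integrable random variables that sends $K(\cdot,t)$ to $\varepsilon_t$. The linear estimators are the variables $(e,Y)_K=(e,Af)_K+\sigma(e,\varepsilon)_K$ with $e\in H_3$. A realization $y$ of $Y$ may or may not have the property that

(2.5) $\quad$ the linear functional $g\mapsto(Ag,y)_K$ is bounded on $H_1$.

When it does, there is a unique $\tilde y\in H_1$ with

$$\langle g,\tilde y\rangle_1=(Ag,y)_K\qquad(g\in H_1).\tag{2.6}$$

Put $\alpha=\sigma^2/\delta^2$ and $Q=\alpha T^*T+A^*A$.

**Lemma 2.1.** *Under (2.1) and (2.4), the positive self-adjoint operator $Q$ has a bounded inverse.*

**Proof.** Let $P$ be the orthogonal projection of $H_3$ onto the finite dimensional space $A(N)$. Consider the bounded map $f\mapsto(Tf,PAf)$ from $H_1$ to $H_2\times A(N)$. It is one-to-one by (2.4), since $PA=A$ on $N$. It is onto, since $T$ is onto and adding an element of $N$ to $f$ moves $PAf$ freely in $A(N)$ without changing $Tf$. A bounded linear bijection between Hilbert spaces has a bounded inverse (Rudin (1973), Chapter 2). Hence for some $c>0$,

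$$c\|f\|_1^2\le\alpha\|Tf\|_2^2+\|PAf\|_K^2\le\langle Qf,f\rangle_1\qquad(f\in H_1).$$

Thus $\langle Q\,\cdot,\cdot\rangle_1$ is an inner product on $H_1$ equivalent to the given one. By the Riesz theorem for this inner product, each $v\in H_1$ has a unique $g$ with $\langle Qg,\cdot\rangle_1=\langle v,\cdot\rangle_1$, that is, with $Qg=v$. The display gives $c\|g\|_1\le\|v\|_1$. □

For $v\in H_1$ define the MOR criterion

$$J_v(h)=\alpha\|Th\|_2^2+\|Ah\|_K^2-2\langle v,h\rangle_1=\langle Qh,h\rangle_1-2\langle v,h\rangle_1 .$$

Completing the square gives

$$J_v(Q^{-1}v+h)=J_0(h)-\langle v,Q^{-1}v\rangle_1 .\tag{2.7}$$

The next two theorems come from (2.7), the first with $v=\tilde y$ and the second with $v=\ell$.

**Theorem 2.1.** *Assume (2.1)–(2.4). If (2.5) holds, then $\hat f=Q^{-1}\tilde y$ is the unique solution of*

$$\min_{h\in H_1}\ \big\{\alpha\|Th\|_2^2+\|Ah\|_K^2-2(Ah,y)_K\big\}.\tag{2.8}$$

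*If the linear functional in (2.5) is unbounded, the infimum is $-\infty$.*

**Proof.** Under (2.5) the criterion is $J_{\tilde y}$. The first claim follows from (2.7), because $J_0(h)>0$ for $h\ne0$. In the unbounded case, take unit vectors $h_n$ with $(Ah_n,y)_K\to\infty$ and note that $J_0(h_n)\le\|Q\|$. □

For $\ell\in H_1$, the maximum mean squared error of $(e,Y)_K$ as an estimator of $\langle\ell,f\rangle_1$ is

$$R_\ell(e)=\sup_{\|Tf\|_2\le\delta}\big(\langle\ell,f\rangle_1-(e,Af)_K\big)^2+\sigma^2\|e\|_K^2\ \in[0,\infty].\tag{2.9}$$

**Theorem 2.2.** *Assume (2.1)–(2.4), let $\ell\in H_1$, and put $e_0=AQ^{-1}\ell$. Then*

$$R_\ell(e)=\sigma^2\langle\ell,Q^{-1}\ell\rangle_1+R_0(e-e_0)\qquad(e\in H_3).\tag{2.10}$$

*Consequently $e_0$ is the unique minimizer of $R_\ell$, and the minimax linear risk is $\sigma^2\langle\ell,Q^{-1}\ell\rangle_1$. If $y$ satisfies (2.5), then $(e_0,y)_K=\langle\ell,\hat f\rangle_1$.*

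**Proof.** Write $b(f)=\langle\ell,f\rangle_1-(e,Af)_K$. For real $x$ we have $\sup_{t>0}\sigma^2(2tx-\sigma^2t^2)=\max(x,0)^2$. Since $b$ is linear and the constraint set is symmetric,

$$\sup_{\|Tf\|_2\le\delta}b(f)^2=\sigma^2\sup_{t>0,\ \|Tf\|_2\le\delta}\big\{2b(tf)-\sigma^2t^2\big\}=\sigma^2\sup_{h\in H_1}\big\{2b(h)-\alpha\|Th\|_2^2\big\}.$$

In the last step we set $h=tf$; for fixed $h$, the admissible $t$ have infimum $\|Th\|_2/\delta$. Adding $\sigma^2\|e\|_K^2$ gives

$$R_\ell(e)=\sigma^2\sup_{h\in H_1}\big\{\|e-Ah\|_K^2-J_\ell(h)\big\}.\tag{2.11}$$

Now replace $h$ by $Q^{-1}\ell+h$. By (2.7), the expression in braces becomes

$$\langle\ell,Q^{-1}\ell\rangle_1+\|(e-e_0)-Ah\|_K^2-J_0(h).$$

Taking the supremum, and using (2.11) with $0$ and $e-e_0$ in place of $\ell$ and $e$, proves (2.10).

By (2.9), $R_0(0)=0$ and $R_0(d)\ge\sigma^2\|d\|_K^2$. So $e_0$ is the unique minimizer. Finally, (2.6) and the self-adjointness of $Q^{-1}$ give

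$$(e_0,y)_K=\langle Q^{-1}\ell,\tilde y\rangle_1=\langle\ell,Q^{-1}\tilde y\rangle_1=\langle\ell,\hat f\rangle_1 .\qquad□$$

The equalities between suprema in this proof hold in $[0,\infty]$, so estimators with unbounded bias need no separate treatment. The term $R_0(e-e_0)$ has a direct meaning: it is the supremum over (2.3) of the mean square difference between the estimators $(e,Y)_K$ and $(e_0,Y)_K$.

**Example 1.** *Least squares.* Let $H_1=\mathbb R^n$, $H_2=\{0\}$, and let $A$ be one-to-one. Then (2.3) is no restriction, which covers the case written $\delta=+\infty$ by Li. Here $Q=A^*A$. Also $R_0(d)=\sigma^2\|d\|_K^2$ if $d$ is orthogonal to the range of $A$, and $R_0(d)=\infty$ otherwise. Thus (2.10) is the Gauss–Markov theorem.

For $\ell\ne0$ this problem has no saddle point. Indeed $e_0$ is unbiased, so at every $f$ the gradient of the risk with respect to $e$ at $e_0$ is $2\sigma^2e_0\neq0$. The same happens in the general model whenever $\ell\neq0$ and $TQ^{-1}\ell=0$. A proof that exhibits a least favorable $f$ must handle such $\ell$ separately, whereas (2.11) includes them.

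**Example 2.** *The model of the Introduction.* Let $H_1$ be the Sobolev space of order two on $[0,1]$, let $H_2=L^2[0,1]$, and put $Tf=f''$ and $\sigma=1$. For first order autoregressive errors, $H_3$ is the Sobolev space of order one with an equivalent norm (Parzen (1961)). Take $A$ to be the inclusion. Since $N$ consists of the affine functions, (2.1) and (2.4) hold, and (2.8) is (1.1). If $\ell_t\in H_1$ represents evaluation at $t$, the minimax linear risk for $f(t)$ is $(Q^{-1}\ell_t)(t)$.

It remains to decide when (2.5) holds almost surely. Each variable $(Ag,Y)_K$ is defined only up to a null set. We therefore say that *(2.5) holds with probability one* if there is an $H_1$-valued random element $\tilde Y$ such that, for each $g\in H_1$, $\langle g,\tilde Y\rangle_1=(Ag,Y)_K$ almost surely.

Suppose that $H_1$ is separable and $H_3\ne\{0\}$. Take any complete orthonormal system $\{\psi_i\}$ of $H_1$, and write $A\psi_i=\lambda_i\phi_i$ with $\|\phi_i\|_K=1$. Put $\xi_i=(\phi_i,\varepsilon)_K$, so that $E\xi_i^2=1$. Li takes the $\psi_i$ to be eigenvectors of $A^*A$, and assumes independence in the last assertion below. Neither restriction is needed.

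**Theorem 2.3.** *Under (2.2), with $H_1$ separable and the notation above, (2.5) holds with probability one if and only if*

$$S=\sum_i\lambda_i^2\xi_i^2<\infty\quad\text{almost surely}.\tag{2.12}$$

*For this it is sufficient that $\sum_i\lambda_i^2<\infty$. If the $\xi_i^2$ are identically distributed, that condition is also necessary.*

**Proof.** Since $(Ag,Y)_K=\langle g,A^*Af\rangle_1+\sigma(Ag,\varepsilon)_K$, we may take $f=0$ and $\sigma=1$. If $\tilde Y$ exists, its coordinates are almost surely $\lambda_i\xi_i$, and Parseval's identity gives (2.12). Conversely, under (2.12) put $\tilde Y=\sum_i\lambda_i\xi_i\psi_i$. The equality $\langle g,\tilde Y\rangle_1=(Ag,\varepsilon)_K$ holds almost surely when $g$ is a finite combination of the $\psi_i$. It extends to every $g$, because both sides are continuous in probability as functions of $g$.

Sufficiency follows from $ES=\sum_i\lambda_i^2$. For necessity we use a standard truncation for random series (cf. Kahane (1985)). The probability $p=\Pr\{\xi_i^2\ge1\}$ does not depend on $i$, and it is positive because $E\xi_i^2=1$. Under (2.12), choose $M<\infty$ with $\Pr\{S>M\}\le p/2$. Then

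$$M\ \ge\ E\big(S\,1_{\{S\le M\}}\big)\ \ge\ \sum_i\lambda_i^2\Pr\{\xi_i^2\ge1,\ S\le M\}\ \ge\ \frac p2\sum_i\lambda_i^2 .\qquad□$$

**Remark.** In the technical report version of Li (1982), the proof of Lemma 2.1 writes $A^*A$ as the sum of two operators, obtained by restricting $A$ to $N$ and to $N^\perp$. This omits cross terms unless $A(N)$ and $A(N^\perp)$ are orthogonal. The lemma is nevertheless correct, and the proof given here does not use that decomposition.
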